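\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BA}{\mathrm{BA}}
\newcommand{\SBA}{\mathrm{SBA}}
\newcommand{\GM}{\mathrm{GM}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\cb}{c_{\mathrm{base}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{statement}{Statement}
\newtheorem{lemma}{Lemma}

\title{Good Multiclass Measures Are Mixtures of\\ Macro Recall and Macro Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classification measures are often compared by checking a list of desirable properties. Can such a list determine the measure? We show that it can once there are at least four classes, answering a question of G\"osgens, Zhiyanov, Tikhonov, and Prokhorenkova. Suppose that a measure is constant on perfect predictions and on entirely wrong ones, never rewards an extra error or penalizes an extra correct answer, and gives the same expected score to all uninformed predictors with non-random class sizes. We prove that, up to a linear transformation, it is a mixture of macro recall and macro precision. Thus, Symmetric Balanced Accuracy is the only symmetric choice, and Balanced Accuracy is the only choice if predictions may omit a class. The characterization fails for two and three classes. We also settle the same authors' question on distances: a Generalized Means measure has a continuous strictly monotone transformation to a metric exactly when its exponent is nonnegative, and Symmetric Balanced Accuracy has none for any number of classes.
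\end{abstract}

\section{Introduction}

To compare classifiers, one reduces each confusion matrix to a number using a \emph{performance measure}. Popular measures often disagree, so the choice needs a justification. G\"osgens et al.~\cite{good} approached this problem by formalizing several desirable properties: maximal and minimal agreement, symmetry, monotonicity, distance, and constant baseline. For two classes, they showed that the last three are incompatible and that a wide family of measures remains when distance is dropped. For more classes, just one of the measures they examined kept the remaining properties: \emph{Symmetric Balanced Accuracy} (SBA), the average of macro recall and macro precision.

Checking known measures says nothing about those that have not been invented yet.\footnote{Earlier work is discussed in Appendix~\ref{app:related}.} Accordingly, the first open problem in~\cite{good} is to find properties that single out one measure or a parametrized family. The second is to decide whether SBA, or the Generalized Means family containing it, can be continuously transformed to a distance. In this paper, we solve both.

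Our main result is a uniqueness theorem. With four or more classes, three requirements leave only the mixtures of macro recall and macro precision. Two of them are weakened forms of the agreement and strong monotonicity properties of~\cite{good}. The third is a strengthened constant baseline, which covers every predictor with given class sizes that labels all elements according to the same distribution. It makes the measure affine when the class sizes are fixed, which is also the form of the baseline used in~\cite{good} to derive binary measures. The dependence on the class sizes is left arbitrary: we assume no continuity, scale invariance, symmetry, or averaging over classes. Thus, the equal weighting of classes, and the use of precision and recall themselves, are consequences of the theorem.

Then, we examine what happens when the requirements change. Symmetry selects SBA, while allowing predictions to omit a class selects Balanced Accuracy. Uniqueness is lost with three classes, and also if only the ordinary constant baseline is required. Finally, we determine which Generalized Means measures can be converted to distances and prove a multiclass impossibility theorem that applies even to the approximate constant baseline. Table~\ref{tab:summary} collects the multiclass results.

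\begin{table}[t]
\caption{Nonconstant measures for $m\ge4$ classes, up to increasing linear transformations}
\label{tab:summary}
\vspace{3pt}
\centering
\small
\begin{tabular}{lll}
\toprule
Requirements & Measures & Reference\\
\midrule
Definitions~\ref{def:ext}, \ref{def:mon}, and~\ref{def:scb} & mixtures of macro recall and precision & Theorem~\ref{thm:main}\\
\quad and symmetry & SBA & Statement~\ref{st:sba}\\
\quad and strict strong monotonicity & none & Statement~\ref{st:strict}\\
\quad also for predictions omitting classes & Balanced Accuracy & Theorem~\ref{thm:ba}\\
\quad and convertibility to a distance & none & Theorem~\ref{thm:imp}\\
\bottomrule
\end{tabular}
\end{table}

\section{Performance measures for classification}

There are $n$ elements and $m\ge2$ classes, numbered $1,\dots,m$. For a true labeling $A$ and a predicted labeling $B$, let $A_i$ and $B_i$ be the sets of elements labeled $i$. The confusion matrix $\C$ has entries $c_{ij}=|A_i\cap B_j|$. Its \emph{margins} are the vectors $a,b$ of row and column sums, and $\T(a,b)$ is the set of nonnegative integer matrices with these margins. We write $e_i$ for a standard basis vector and $E_{ij}$ for a matrix unit. An \emph{error matrix} is any nonnegative integer matrix with zero diagonal.

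Except in Theorem~\ref{thm:ba}, both labelings use every class, so confusion matrices have positive margins. For a given $m$, a \emph{measure} is an arbitrary real function $M(\C)=M(A,B)$ of these matrices, over all $n$. Some restriction on empty classes is needed: if $A$ uses only classes $1,2$ and $B$ uses only classes $3,4$, then a random guess is always entirely wrong, and the baseline would have to equal the minimum.

\emph{Balanced Accuracy}, or macro recall, is $\BA(\C)=\frac1m\sum_i c_{ii}/a_i$. Macro precision is $\BA(\C^\top)$, and $\SBA(\C)=\frac12(\BA(\C)+\BA(\C^\top))$. For $m=2$, the \emph{Generalized Means} measures of~\cite{good} are
\[
\GM_r=\frac{nc_{11}-a_1b_1}{\left(\frac12(a_1a_2)^r+\frac12(b_1b_2)^r\right)^{1/r}}\in[-1,1].
\]
The limit $\GM_0$ is the Matthews Correlation Coefficient $\CC$, and $\GM_{-1}=2\,\SBA-1$.

\section{Properties of validation measures}\label{sec:properties}

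In this section, we define our three requirements and compare each with its counterpart in~\cite{good}.

\subsection{Agreement}

\emph{Maximal agreement} asks that $M\le c_{\max}$, with equality exactly on diagonal matrices. \emph{Minimal agreement} asks that $M\ge c_{\min}$, with equality exactly on zero-diagonal matrices. We need only a part of this.

\begin{definition}\label{def:ext}
A measure has \emph{constant extremes} if it is constant on diagonal confusion matrices and constant on zero-diagonal ones.
\end{definition}

In the main theorem, this requirement can be replaced by \emph{scale invariance}: $M(t\C)=M(\C)$ for all positive integers $t$.

\subsection{Monotonicity}

\begin{definition}\label{def:mon}
A measure is \emph{incrementally monotone} if $M(\C+E_{ii})\ge M(\C)\ge M(\C+E_{ij})$ for all $\C$ and all $i\ne j$.
\end{definition}

This is the monotonicity property of Opitz~\cite{opitz}. \emph{Strong monotonicity} in~\cite{good} demands strict inequalities, unless the two matrices are both diagonal or both zero-diagonal. Following~\cite{good}, we call a measure simply \emph{monotone} if it strictly increases when a unit moves from an off-diagonal entry $c_{ij}$ to $c_{ii}$ or $c_{jj}$.

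\subsection{Constant baseline}

A measure has a \emph{constant baseline} if $\E M(A,B)=\cb$ whenever $B$ is uniform over the labelings with given class sizes. The baseline is \emph{approximate} if $M(\C)=\cb$ whenever $\C=ab^\top/n$. Here $\cb$ may depend only on $m$.

Uniform shuffling is just one way of guessing. A predictor could also shift a fixed labeling cyclically by a random amount, or assign random labels to whole groups of elements. Such a predictor knows nothing about any element, so it should get no credit either.

\begin{definition}\label{def:scb}
A \emph{blind predictor} is a random labeling $B$ with non-random class sizes $b$ such that each element receives label $j$ with probability $b_j/n$. A measure has a \emph{strong constant baseline} if there is a constant $\cb$ such that $\E M(A,B)=\cb$ for all $A$ and all blind predictors $B$.
\end{definition}

\begin{lemma}\label{lem:affine}
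A measure has a strong constant baseline if and only if, on each set $\T(a,b)$, it agrees with an affine function whose value at $ab^\top/n$ is $\cb$.
\end{lemma}

\begin{proof}
The expected confusion matrix of a blind predictor is $ab^\top/n$, which gives sufficiency. Conversely, fix $A$ and a distribution $\pi$ on $\T(a,b)$ with mean $ab^\top/n$. Draw $\C$ from $\pi$, and then draw $B$ uniformly among the labelings with confusion matrix $\C$. An element of $A_i$ receives label $j$ with probability $\E c_{ij}/a_i=b_j/n$. So $B$ is blind and $\E_\pi M=\cb$.

Uniform shuffling gives one such distribution $\pi_0$, which is positive on all of $\T(a,b)$. If $\nu:\T(a,b)\to\mathbb R$ satisfies $\sum\nu(\C)=0$ and $\sum\nu(\C)\,\C=0$, then $\pi_0+\varepsilon\nu$ is another one for small $|\varepsilon|$. Hence $\sum\nu(\C)M(\C)=0$. Taking orthogonal complements, $M$ lies in the span of the functions $1$ and $c_{ij}$. The value of this affine function at $ab^\top/n$ is $\E_{\pi_0}M=\cb$.
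\end{proof}

Every measure found to have a constant baseline in~\cite{good} satisfies this condition. This includes $\CC$, Cohen's Kappa, BA, SBA, and $\GM_r$, as well as their macro and weighted averages. For smooth binary measures, the condition is the ``$\infty$-th order constant baseline'' of~\cite[Theorem~3]{good}. Choosing the sign of $\varepsilon$ in the proof also shows why it is desirable: if a measure has a constant baseline but not a strong one, then some blind predictor beats the baseline on some true labeling.

\section{Uniqueness theorem for classification}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $m\ge4$. The following are equivalent.
\begin{enumerate}
\item $M$ is incrementally monotone, has a strong constant baseline, and has constant extremes.
\item $M$ is incrementally monotone, has a strong constant baseline, and is scale-invariant.
\item There are constants $c\in\mathbb R$ and $\lambda,\mu\ge0$ such that
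\begin{equation}\label{eq:family}
M(\C)=c+\lambda\sum_{i=1}^m\frac{c_{ii}}{a_i}+\mu\sum_{i=1}^m\frac{c_{ii}}{b_i}.
\end{equation}
\end{enumerate}
\end{theorem}

The measures~\eqref{eq:family} are incrementally monotone and scale-invariant term by term. Their extremes are $c$ and $c+m(\lambda+\mu)$, and Lemma~\ref{lem:affine} applies with $\cb=c+\lambda+\mu$. So we assume the first or the second condition and derive the third.

The idea is to view the measure as a rule for dividing a budget, proportional to $n$, among the classes. Errors that do not involve a class can only reduce its share. We show that the smallest shares the classes can ever receive already exhaust the budget, so the shares cannot vary. This works when no class dominates the data. A cyclic blind predictor then handles the remaining margins.

\subsection{From measures to shares}

By Hall's marriage theorem, nonnegative integer vectors $a,b$ with common sum $n$ are the margins of an error matrix if and only if
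\begin{equation}\label{eq:hall}
a_i+b_i\le n\quad\text{for all }i.
\end{equation}
Call margins \emph{regular} if they are positive and all these inequalities are strict. Adding an error matrix preserves regularity. If $(a,b)$ is regular, then $(a-e_j,b-e_k)$ satisfies~\eqref{eq:hall} for all $j,k$. Therefore, $\T(a,b)$ contains a zero-diagonal matrix $Z_{jk}$ with positive $(j,k)$ entry for each $j\ne k$, and a matrix $T_i$ with diagonal $e_i$ for each $i$.

\begin{lemma}\label{lem:ext}
$M$ is constant on diagonal matrices and constant on zero-diagonal matrices with regular margins.
\end{lemma}

\begin{proof}
Only the scale-invariant case needs an argument. Of any two diagonal confusion matrices, each is entrywise at most a multiple of the other, so they have the same score. Likewise, all error matrices with positive off-diagonal entries have a common score $c$. Let $Z\in\T(a,b)$ have zero diagonal and regular margins, and put $P=\sum_{j\ne k}Z_{jk}$ and $t=m(m-1)$. The matrices $2P$ and $2tZ$ have the same margins and midpoint $P+tZ$. By Lemma~\ref{lem:affine}, $M(Z)=M(2tZ)=2M(P+tZ)-M(2P)=c$.
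\end{proof}

We subtract a constant so that the second value in Lemma~\ref{lem:ext} is zero, and write $\beta$ for the resulting baseline.

\begin{lemma}\label{lem:shares}
For all regular margins $x=(a,b)$, there are unique \emph{shares} $u_i(x)$ such that
\begin{equation}\label{eq:shares}
M(\C)=\sum_i u_i(x)\frac{c_{ii}}{a_ib_i}\quad\text{on }\T(x).
\end{equation}
They satisfy $u_i(x)\ge0$ and $\sum_iu_i(x)=\beta n$. Moreover, $u_i(x+z)\le u_i(x)$ if $z$ is the pair of margins of an error matrix whose $i$-th row and column vanish.
\end{lemma}

\begin{proof}
Let $L$ be the affine function from Lemma~\ref{lem:affine}. The nonnegative real zero-diagonal matrices with margins $x$ form a face of a transportation polytope. Its vertices are integral, so $L$ vanishes on it. This face contains the average of the $Z_{jk}$, whose off-diagonal entries are all positive. Hence $L$ vanishes on all real zero-diagonal matrices with margins $x$, nonnegative or not.

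Fix a zero-diagonal $Z\in\T(x)$. For any real $\C$ with margins $x$, the matrix $\C-\sum_ic_{ii}(T_i-Z)$ has zero diagonal and margins $x$. Thus $L(\C)=\sum_ic_{ii}M(T_i)$. This gives~\eqref{eq:shares} with $u_i(x)=a_ib_iM(T_i)$, and evaluation at $T_i$ gives uniqueness. Evaluation at $ab^\top/n$ gives $\sum_iu_i(x)=\beta n$.

Let $J$ be the error matrix with all off-diagonal entries equal to one. Its margins are regular, so $M(T_i)\ge M(T_i+J)\ge M(T_i-E_{ii}+J)=0$. Finally, adding to $T_i$ an error matrix with zero $i$-th row and column preserves $a_i$, $b_i$, and the diagonal, and does not increase $M$.
\end{proof}

\subsection{The smallest share of a class}

For integers $p,q\ge1$, define
\[
\varphi_i(p,q)=\inf\{u_i(a,b):\ (a,b)\text{ regular},\ a_i=p,\ b_i=q\}.
\]

\begin{lemma}\label{lem:limit}
Let $x^t$ be margins with $a_i=p$ and $b_i=q$, whose other coordinates are all $N_t+O(1)$, where $N_t\to\infty$. Then $x^t$ is eventually regular and $u_i(x^t)\to\varphi_i(p,q)$.
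\end{lemma}

\begin{proof}
Since $m\ge4$, we have $2N_t+O(1)<(m-1)N_t+O(1)$ for large $t$, which gives regularity. Fix any regular $x$ with $a_i=p$ and $b_i=q$. The same inequality shows that $x^t-x$ eventually satisfies~\eqref{eq:hall}. Its two $i$-th coordinates vanish, so $\varphi_i(p,q)\le u_i(x^t)\le u_i(x)$ for large $t$. Now take the infimum over $x$.
\end{proof}

We first consider equal true and predicted class sizes. Call a vector $s$ regular if $(s,s)$ is regular, that is, if each coordinate is positive and smaller than the sum of the others.

\begin{lemma}\label{lem:balanced}
We have $\varphi_i(p,p)=\beta p$. Moreover, $u_i(s,s)=\beta s_i$ for all regular $s$.
\end{lemma}

\begin{proof}
Applying~\eqref{eq:shares} to the identity matrix shows that diagonal matrices have score $\beta m$. Let $s_i=p$ and let all other coordinates equal $t>p$. For the diagonal matrix in $\T(s,s)$, Lemma~\ref{lem:shares} gives
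\[
\beta m=\frac{u_i}{p}+\frac{\beta\,(p+(m-1)t)-u_i}{t}.
\]
The only solution is $u_i=\beta p$. Letting $t\to\infty$, we get $\varphi_i(p,p)=\beta p$. For an arbitrary regular $s$, it follows that $u_i(s,s)\ge\beta s_i$. Both sides sum to $\beta n$, so they are equal.
\end{proof}

The next lemma is the central step. We give class $i$ a surplus of true labels and let the other classes take turns in holding the matching surplus of predicted labels. During each turn, the classes that hold no surplus can grow without affecting the share of $i$.

\begin{lemma}\label{lem:key}
Let $i\ne j$ and let $p,q,\delta\ge1$ be integers with $p+q>\delta$. Then
\[
\varphi_i(p+\delta,p)+\varphi_j(q,q+\delta)=\beta(p+q+\delta).
\]
\end{lemma}

\begin{proof}
For regular $s$ and $k\ne i$, put $x_k(s)=(s+\delta e_i,\,s+\delta e_k)$ and $F_k(s)=u_i(x_k(s))$. These margins are regular, as they arise from $(s,s)$ by adding $\delta E_{ik}$. For $l\notin\{i,k\}$, Lemmas~\ref{lem:shares} and~\ref{lem:balanced} give
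\[
\beta s_l=\varphi_l(s_l,s_l)\le u_l(x_k(s))\le u_l(s,s)=\beta s_l.
\]
Subtracting these shares from the total, we obtain
\begin{equation}\label{eq:pair}
u_i(x_k(s))+u_k(x_k(s))=\beta(s_i+s_k+\delta).
\end{equation}

Let $v_k=\sum_{l\notin\{i,k\}}e_l$. Since $m-2\ge2$, a cyclic permutation of the classes outside $\{i,k\}$ gives an error matrix with margins $(v_k,v_k)$. Thus, replacing $s$ by $s+tv_k$ preserves regularity and cannot increase either share in~\eqref{eq:pair}. Their sum does not change, so
\begin{equation}\label{eq:grow}
F_k(s+tv_k)=F_k(s)\quad\text{for all integers }t\ge0.
\end{equation}
Next, for distinct $i,k,l$, the margins $x_k(s)$ arise from $x_l(s-\delta e_l)$ by adding $\delta E_{lk}$. Hence
\begin{equation}\label{eq:pass}
F_k(s)\le F_l(s-\delta e_l)\quad\text{if $s$ and $s-\delta e_l$ are regular.}
\end{equation}

Now fix $s$ with $s_i=p$, $s_j=q$, and all other coordinates equal to some $N>p+q+\delta$. This vector is regular and stays regular if we subtract $\delta$ from any set of coordinates outside $\{i,j\}$. Indeed, there are at least two such coordinates, $N<p+q+(N-\delta)$, and $p,q<N-\delta$.

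List the classes other than $i$ as $k_1=j,k_2,\dots,k_{m-1}$. Set $s^1=s$ and $s^{\ell+1}=s^\ell+tv_{k_\ell}-\delta e_{k_{\ell+1}}$. Each $s^\ell$ is one of the vectors just described plus nonnegative multiples of the $v_k$, so it is regular. Alternating~\eqref{eq:grow} and~\eqref{eq:pass} yields
\[
F_j(s)\le F_{k_2}(s^2)\le\dots\le F_{k_{m-1}}(s^{m-1})=F_{k_{m-1}}(s^{m-1}+tv_{k_{m-1}}).
\]
The last vector has $i$-th coordinate $p$ and all other coordinates $(m-2)t+O(1)$. By Lemma~\ref{lem:limit}, the right-hand side tends to $\varphi_i(p+\delta,p)$ as $t\to\infty$. Since this number is also a lower bound for $F_j(s)$, we have $u_i(x_j(s))=\varphi_i(p+\delta,p)$.

The measure $\C\mapsto M(\C^\top)$ satisfies the same assumptions, by Lemma~\ref{lem:affine}, and has shares $u_l(b,a)$. Applying the argument to it, with $(i,p)$ and $(j,q)$ interchanged, gives $u_j(x_j(s))=\varphi_j(q,q+\delta)$. It remains to substitute both values into~\eqref{eq:pair}.
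\end{proof}

\subsection{Completing the proof}

\paragraph{Regular margins}
Fix $\delta\ge1$. By Lemma~\ref{lem:key},
\[
\varphi_i(p+\delta,p)-\beta p=\beta(q+\delta)-\varphi_j(q,q+\delta)\qquad\text{if }i\ne j\text{ and }p+q>\delta.
\]
Any two left-hand sides are equal, since we can take $q=\delta$ and a class $j$ different from both indices. Call their value $h(\delta)$. Taking $p=\delta$ shows that every right-hand side equals $h(\delta)$ too. Extending $h$ to an odd function on $\mathbb Z$ and using Lemma~\ref{lem:balanced}, we get
\[
\varphi_i(p,q)=\beta q+h(p-q)\quad\text{for all }i,p,q.
\]
For regular $(a,b)$, this gives
\[
\beta n=\sum_iu_i(a,b)\ge\sum_i\varphi_i(a_i,b_i)=\beta n+\sum_ih(a_i-b_i).
\]
The margins $(b,a)$ are also regular and $h$ is odd. Therefore $\sum_ih(a_i-b_i)=0$, and $u_i(a,b)=\varphi_i(a_i,b_i)$ for every $i$.

Choosing $b=(N,\dots,N)$ and $a=b+(k,1,-k-1,0,\dots,0)$ with large $N$, we find $h(k+1)=h(k)+h(1)$. So $u_i=\mu a_i+\lambda b_i$, where $\mu=h(1)$ and $\lambda=\beta-\mu$. Both constants are nonnegative, because $\mu p+\lambda q=\varphi_i(p,q)\ge0$ for all $p,q\ge1$. By~\eqref{eq:shares}, for regular margins $M$ coincides with
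\[
M^*(\C)=\sum_ic_{ii}\left(\frac{\lambda}{a_i}+\frac{\mu}{b_i}\right).
\]

\paragraph{A dominant class}
Let $(a,b)$ be positive but not regular, say $a_1+b_1\ge n$. Then $a_k+b_k<n$ for all $k\ge2$. The difference $D=M-M^*$ has a strong constant baseline equal to zero. We claim that, on $\T(a,b)$,
\begin{equation}\label{eq:sparse}
D(\C)\ge0\quad\text{if at most one of }c_{22},\dots,c_{mm}\text{ is nonzero.}
\end{equation}
Indeed, since $m\ge4$, there are distinct $j,k\ge2$ with $c_{jj}=c_{kk}=0$. For large $t$, the matrix $\C+tE_{jk}$ has regular margins, so $M(\C)\ge M(\C+tE_{jk})=M^*(\C+tE_{jk})=M^*(\C)$.

Next, we construct a blind predictor that only produces such matrices. Let $\alpha_k=a_2+\dots+a_k$ and $\gamma_k=b_2+\dots+b_k$, with $\alpha_1=\gamma_1=0$. Note that $\alpha_m+\gamma_m\le n$. Take $\mathbb Z/n\mathbb Z$ as the set of elements, let $\theta$ be uniform on it, and for $k\ge2$ put
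\[
A_k=\{y:\alpha_{k-1}<y\le\alpha_k\},\qquad B_k=\{\theta-z:\gamma_{k-1}<z\le\gamma_k\}.
\]
In each labeling, the remaining elements get label $1$. Then $B$ is blind. For $k\ge2$, we can have $c_{kk}>0$ only if $\theta$ lies in $[\alpha_{k-1}+\gamma_{k-1}+2,\ \alpha_k+\gamma_k]$. These intervals are disjoint subsets of $\{2,\dots,n\}$. By~\eqref{eq:sparse}, $D(A,B)\ge0$ for every $\theta$. Its mean is zero, so it vanishes for every $\theta$.

For $\theta=1$, the confusion matrix $\C^0$ has $c_{jk}=0$ for all $j,k\ge2$, and we have shown that $D(\C^0)=0$. For $j,k\ge2$, possibly equal, let
\[
\C^{jk}=\C^0+E_{jk}+E_{11}-E_{j1}-E_{1k}\in\T(a,b).
\]
By~\eqref{eq:sparse}, $D(\C^{jk})\ge0$. Every matrix with margins $(a,b)$ equals $\C^0+\sum_{j,k\ge2}c_{jk}(\C^{jk}-\C^0)$, so Lemma~\ref{lem:affine} gives
\[
D(\C)=\sum_{j,k\ge2}c_{jk}D(\C^{jk})\qquad\text{and}\qquad 0=\sum_{j,k\ge2}\frac{a_jb_k}{n}D(\C^{jk}).
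\]
Thus all $D(\C^{jk})$ vanish, and $D=0$ on $\T(a,b)$. This proves Theorem~\ref{thm:main}. \qed

\subsection{Changing the requirements}\label{sec:changing}

The longer proofs for this subsection are in Appendix~\ref{app:variants}.

\paragraph{Adding symmetry}
Macro recall and macro precision are different functions, so~\eqref{eq:family} satisfies $M(\C)=M(\C^\top)$ only if $\lambda=\mu$.

\begin{statement}\label{st:sba}
For $m\ge4$, up to increasing linear transformations, SBA is the only symmetric, incrementally monotone measure with maximal agreement, minimal agreement, and a strong constant baseline.
\end{statement}

\paragraph{Adding strictness}
Let $\C$ be the permutation matrix that swaps classes $1$ and $2$ and fixes the others. Every measure~\eqref{eq:family} gives $\C$ and $\C+E_{12}$ the same score. In particular, the strong monotonicity of multiclass SBA asserted in~\cite[Statement~3]{good} holds only with non-strict inequalities. By Theorem~\ref{thm:main}, such ties are unavoidable.

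\begin{statement}\label{st:strict}
For $m\ge4$, no strongly monotone measure has both constant extremes and a strong constant baseline.
\end{statement}

\paragraph{Allowing omitted classes}
If a class is never predicted, its precision is undefined, and some convention is needed. It turns out that no convention preserves our three requirements.

\begin{theorem}\label{thm:ba}
Let $m\ge4$ and let $M$ be defined on all nonnegative integer matrices with positive row sums. Then $M$ satisfies Definitions~\ref{def:ext}--\ref{def:scb} on this larger domain if and only if $M=c+c'\,\BA$ for some constants $c$ and $c'\ge0$.
\end{theorem}

\paragraph{Weakening the assumptions}
For $m=2$, the measures $\GM_r$ show that Theorem~\ref{thm:main} fails. The next statement shows that four classes are needed and that our forms of baseline and monotonicity cannot be replaced by the ordinary ones.

\begin{statement}\label{st:sharp}
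In each case below, there is a monotone, symmetric, scale-invariant measure $M$ with maximal and minimal agreement that is invariant under permuting the classes and is not a linear transformation of SBA:
\begin{enumerate}
\item[(a)] $m=3$, and $M$ is incrementally monotone and has a strong constant baseline;
\item[(b)] $m\ge4$, and $M$ is incrementally monotone and has both a constant baseline and an approximate one;
\item[(c)] $m\ge4$, and $M$ has a strong constant baseline.
\end{enumerate}
\end{statement}

\paragraph{Two and three classes}
Uniqueness extends to all $m$ if adding a perfectly recognized class is not allowed to change comparisons. Write $\C\oplus1$ for $\C$ extended by a new class with one correctly labeled element.

\begin{statement}\label{st:all}
For each $m\ge2$, let $M_m$ have a strong constant baseline, and for $m\ge4$ let it have the properties in Statement~\ref{st:sba}. Suppose that $M_m(\C)<M_m(\C')$ if and only if $M_{m+1}(\C\oplus1)<M_{m+1}(\C'\oplus1)$. Then every $M_m$ is an increasing linear transformation of SBA.
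\end{statement}

\section{Converting measures to distances}\label{sec:distance}

A measure has the \emph{distance} property if $c_{\max}-M$ is a metric on labelings of $n$ elements for every $n$. More generally, call $M$ \emph{convertible} if $f(M)$ is such a metric for some continuous strictly decreasing $f$ on $[c_{\min},c_{\max}]$. For example, $\arccos\CC$ is a metric~\cite{good}. The next theorem shows that $\CC$ sits exactly at the threshold within its family. It also covers transformations that are not strictly monotone. The proofs for this section are in Appendix~\ref{app:distance}.

\begin{theorem}\label{thm:gm}
$\GM_r$ is convertible if and only if $r\ge0$. More precisely:
\begin{enumerate}
\item[(a)] If $r\ge0$, then $\arccos\GM_r$ is a metric.
\item[(b)] If $r<0$, $f$ is continuous on $[-1,1]$, and $f(\GM_r)$ is a metric for every $n$, then $f$ is constant on $[-2^{1/r},2^{1/r}]$.
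\item[(c)] If $r<0$, then $\min\{1-\GM_r,\varepsilon\}^{\theta}$ is a metric for some $\varepsilon,\theta>0$ depending only on $r$.
\end{enumerate}
\end{theorem}

Thus, a continuous transformation can turn binary SBA into a metric, but only by assigning the same distance to all scores between $1/4$ and $3/4$.

For more classes, the obstruction is much more general. Call a measure \emph{continuous at agreement} if it tends to $c_{\max}$ along every sequence of confusion matrices in which the precision and recall of every class tend to one. This condition excludes the trivial way of making a metric, which is to add a large constant to all nonzero dissimilarities.

\begin{theorem}\label{thm:imp}
For $m\ge3$, a measure that has minimal agreement, has an approximate constant baseline, and is continuous at agreement is not convertible. In particular, it does not have the distance property.
\end{theorem}

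This applies to every nonconstant measure~\eqref{eq:family}. In the binary case, \cite{good} keeps the distance property by settling for an approximate baseline. Theorem~\ref{thm:imp} shows that this concession is no longer enough with three classes, even if monotonicity is abandoned.

\section{Conclusion and future work}

We have shown that, with at least four classes, constant extremes, incremental monotonicity, and a strong constant baseline determine a measure up to a linear transformation and one parameter: the weight of recall relative to precision. For anyone who accepts these requirements, the practical advice is short. If both labelings use all classes and should be treated alike, use SBA. If classifiers may ignore a class, use Balanced Accuracy. Any scale-invariant measure with a strong constant baseline outside the family~\eqref{eq:family} sometimes rewards an error or penalizes a correct answer.

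Several questions remain. We have not described all measures satisfying the requirements for three classes. We do not know whether Theorem~\ref{thm:main} holds when both constant extremes and scale invariance are dropped, or whether Statement~\ref{st:strict} holds for the ordinary constant baseline. Ranking and probability-based measures, the third direction proposed in~\cite{good}, are not treated here.

\paragraph{Broader impact}
The results show that giving rare classes the same weight as frequent ones follows from requirements that do not mention rarity. These requirements need not suit every application. For instance, when misclassification costs are known, a constant baseline may be inappropriate.

\begin{thebibliography}{99}
\bibitem{bhatia} R.~Bhatia and H.~Kosaki. Mean matrices and infinite divisibility. \emph{Linear Algebra and its Applications}, 424, 2007.
\bibitem{gandin} L.~S. Gandin and A.~H. Murphy. Equitable skill scores for categorical forecasts. \emph{Monthly Weather Review}, 120, 1992.
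\bibitem{cluster} M.~G\"osgens, A.~Tikhonov, and L.~Prokhorenkova. Systematic analysis of cluster similarity indices: How to validate validation measures. In \emph{ICML}, 2021. arXiv:1911.04773.
\bibitem{good} M.~G\"osgens, A.~Zhiyanov, A.~Tikhonov, and L.~Prokhorenkova. Good classification measures and how to find them. In \emph{NeurIPS}, 2021. arXiv:2201.09044.
\bibitem{gower} J.~C. Gower and P.~Legendre. Metric and Euclidean properties of dissimilarity coefficients. \emph{Journal of Classification}, 3, 1986.
\bibitem{hand} D.~J. Hand, P.~Christen, and S.~Ziyad. Selecting a classification performance measure: Matching the measure to the problem. arXiv:2409.12391, 2024.
\bibitem{hogan} R.~J. Hogan, C.~A.~T. Ferro, I.~T. Jolliffe, and D.~B. Stephenson. Equitability revisited: Why the ``equitable threat score'' is not equitable. \emph{Weather and Forecasting}, 25, 2010.
\bibitem{madow} W.~G. Madow. On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics}, 20, 1949.
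\bibitem{mironov} M.~Mironov and L.~Prokhorenkova. Revisiting graph homophily measures. In \emph{Learning on Graphs}, 2024. arXiv:2412.09663.
\bibitem{opitz} J.~Opitz. A closer look at classification evaluation metrics and a critical reflection of common evaluation practice. \emph{Transactions of the ACL}, 12, 2024. arXiv:2404.16958.
\bibitem{sebastiani} F.~Sebastiani. An axiomatically derived measure for the evaluation of classification algorithms. In \emph{ICTIR}, 2015.
\bibitem{thomson} W.~Thomson. The fair division of a fixed supply among a growing population. \emph{Mathematics of Operations Research}, 8, 1983.
\bibitem{warrens} M.~J. Warrens. \emph{Similarity Coefficients for Binary Data}. PhD thesis, Leiden University, 2008.
\end{thebibliography}

\appendix

\section{Related work}\label{app:related}

The closest work is~\cite{good}, which builds on an analysis of clustering indices~\cite{cluster}. We take from it the list of properties, the measures SBA and $\GM_r$, and both questions. Its Theorem~3 describes the smooth binary measures that are affine for fixed margins and have all properties except distance. That description contains a free function of two variables. Theorem~\ref{thm:main} shows that this freedom disappears with four classes.

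Sebastiani~\cite{sebastiani} proposed axioms for classification measures and exhibited a version of Balanced Accuracy satisfying them. Opitz~\cite{opitz} checked common multiclass measures against five properties. He observed that macro recall and macro precision are incrementally monotone with a fixed chance level, while Kappa and $\CC$ are not incrementally monotone. Hand et al.~\cite{hand} review such properties and argue for matching the measure to the task. For graph homophily, Mironov and Prokhorenkova~\cite{mironov} constructed a measure with analogous properties in the undirected case, without claiming uniqueness, and proved an impossibility result in the directed case. To our knowledge, no earlier work derives macro recall and precision from monotonicity and a baseline.

In forecast verification, a constant baseline is called \emph{equitability}. Gandin and Murphy~\cite{gandin} studied equitable linear scores whose weights depend only on the true class frequencies. They obtained a unique binary score, equivalent to Balanced Accuracy, and free parameters for more classes. In our setting, the weights may depend on both margins, and monotonicity links different margins together. Hogan et al.~\cite{hogan} separated exact from asymptotic equitability and discussed nonlinear equitable scores.

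Metric properties of binary similarity coefficients under specific transformations were studied by Gower and Legendre~\cite{gower}; see also~\cite{warrens}. Theorem~\ref{thm:gm}(a) combines the angle interpretation of $\CC$ in~\cite{good} with the known positive definiteness of reciprocal power means, see~\cite{bhatia}. The monotonicity of shares in Lemma~\ref{lem:shares} resembles population monotonicity in fair division~\cite{thomson}, and the random shift of consecutive intervals is a device familiar from systematic sampling~\cite{madow}.

\section{Changing the requirements: proofs}\label{app:variants}

\subsection{Omitted classes}

\begin{proof}[Proof of Theorem~\ref{thm:ba}]
Balanced Accuracy satisfies the three definitions on the larger domain, as before. Conversely, by Theorem~\ref{thm:main} we may assume that $M=M^*$ on matrices with positive margins. Then $M$ vanishes on all zero-diagonal matrices and has baseline $\lambda+\mu$.

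Consider margins $x$ with $b_m=0$, all other coordinates positive, and all inequalities~\eqref{eq:hall} strict. The proofs of Lemma~\ref{lem:affine} and of~\eqref{eq:shares} apply with the last column deleted. They give numbers $d_i(x)$ such that
\[
M(\C)=\sum_{i<m}c_{ii}\left(\frac\lambda{a_i}+\frac\mu{b_i}+\frac{d_i(x)}{a_ib_i}\right)\ \text{ on }\T(x),\qquad\sum_{i<m}d_i(x)=\mu a_m,
\]
where the second identity is the baseline condition. For $i<m$, let $T_i\in\T(x)$ have diagonal $e_i$, and choose $j\notin\{i,m\}$. The matrix $T_i+E_{jm}$ has positive margins, so $M(T_i)\ge M(T_i+E_{jm})=\lambda/a_i+\mu/b_i$. Hence $d_i(x)\ge0$. Comparing $T_i$ with $T_i+E_{mj}$ shows that $d_i(x+(e_m,e_j))\le d_i(x)$.

Take $x$ with $a=(N,\dots,N,m)$ and $b=(N+m,N,\dots,N,0)$, where $N$ is large. For $i$ and $j$ as above, the margins $x'=x-(m-1)(e_m,e_j)$ are of the same kind and have $a_m=1$. So $d_i(x)\le d_i(x')\le\mu$. Summing over $i<m$ gives $m\mu\le(m-1)\mu$, and thus $\mu=0$.

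It remains to show that $D=M-\lambda\sum_ic_{ii}/a_i$ vanishes on matrices with an empty column, say the last one. For such $\C$ and large $t$, the matrix $\C'=\C+t\sum_{k<m}E_{mk}$ has margins of the kind considered above, so $D(\C')\ge0$. Since $c_{mm}=0$, the matrices $\C$ and $\C'$ have the same recalls, and $D(\C)\ge D(\C')\ge0$. Finally, $D$ has mean zero under uniform shuffling, which gives positive probability to every matrix with the given margins. Therefore $D=0$.
\end{proof}

\subsection{Counterexamples under weaker assumptions}

\begin{proof}[Proof of Statement~\ref{st:sharp}]
We define functions on nonnegative real matrices with $n=1$ and extend them by scale invariance. Let $G$ be the group generated by class permutations and transposition. Choose probability vectors $a^\circ,b^\circ$ whose $2m$ coordinates are positive and distinct, with $a_1^\circ+b_1^\circ>1$. Let $\chi(a,b)$ be a smooth bump function equal to one at $(a^\circ,b^\circ)$. Make its support so small that its images under $G$ are disjoint and that, on the support, all $a_i$, $b_i$, $|a_i-b_i|$, and $a_1+b_1-1$ exceed some $\eta>0$. In particular, $c_{11}>\eta$ there. Put
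\[
Q_1=\chi\cdot\left(\frac{c_{22}}{a_2b_2}-\frac{c_{33}}{a_3b_3}\right),\qquad
Q_2=\chi\cdot c_{11}\cdots c_{mm}\,(c_{12}c_{23}c_{31}-c_{21}c_{32}c_{13}).
\]
Take $Q=Q_1$ in cases (a) and (c) and $Q=Q_2$ in case (b). For small $\varepsilon>0$, define
\[
M=\SBA+\varepsilon\sum_{g\in G}Q\circ g.
\]
This measure is scale-invariant and $G$-invariant. At $n=1$, the function $Q$ and its first derivatives are bounded.

\emph{Agreement.} On the support of $\chi$, we have $\eta/(2m)\le\SBA\le1-\eta/(2m)$. So, for small $\varepsilon$, the measure $M$ has minimal and maximal agreement with values $0$ and $1$. Since $Q$ is nonzero at some rational matrix and the supports are disjoint, $M$ is not a linear transformation of SBA.

\emph{Monotonicity.} Write $\partial_{jk}=\partial/\partial c_{jk}$. At $n=1$ and for $j\ne k$,
\[
-2m\,\partial_{jk}\SBA=\frac{c_{jj}}{a_j^2}+\frac{c_{kk}}{b_k^2}\ge c_{jj}+c_{kk},\qquad
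2m\,\partial_{jj}\SBA=\frac{a_j-c_{jj}}{a_j^2}+\frac{b_j-c_{jj}}{b_j^2}\ge|a_j-b_j|.
\]
The two identities show that the derivatives of SBA along $E_{jj}-E_{jk}$ and $E_{kk}-E_{jk}$ are at least $1/(2m)$. Hence $M$ is monotone for small $\varepsilon$.

For incremental monotonicity in (a) and (b), it suffices to find $K$ with $|\partial_{jk}Q|\le K|\partial_{jk}\SBA|$ on the support of $\chi$ for all $j,k$. For $j=k$, this follows from $|a_j-b_j|>\eta$. Let $j\ne k$. Since $Q_2$ has a factor $c_{jj}$, we have $\partial_{jk}Q_2=O(c_{jj})$. For $Q_1$ and $m=3$, either $1\in\{j,k\}$ and $c_{jj}+c_{kk}>\eta$, or $\{j,k\}=\{2,3\}$ and $\partial_{jk}Q_1=O(c_{22}+c_{33})$. The bound holds in each case.

\emph{Baseline.} Both $Q_1$ and $Q_2$ vanish on rank-one matrices, and $Q_1$ is affine for fixed margins. By Lemma~\ref{lem:affine}, this settles (a) and (c). For (b), consider a product of $\ell$ distinct entries of an integer confusion matrix, of which $\rho_i$ lie in row $i$ and $\sigma_j$ in column $j$. It counts $\ell$-tuples of distinct elements with prescribed labels. So its mean under uniform shuffling is
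\[
\frac{\prod_i(a_i)_{\rho_i}\prod_j(b_j)_{\sigma_j}}{(n)_\ell},
\]
where $(y)_k$ is the falling factorial; if $n<\ell$, the product is zero. The two monomials in $Q_2$ have the same $\rho$ and $\sigma$, and this remains true after applying $g\in G$. Hence each $Q_2\circ g$ has mean zero.
\end{proof}

\subsection{Two and three classes}

\begin{proof}[Proof of Statement~\ref{st:all}]
We have $\SBA(\C\oplus1)=(m\,\SBA(\C)+1)/(m+1)$. Descending from $m=4$, we see that $M_3$ and $M_2$ order matrices exactly as SBA does. So $M_m=f(\SBA)$ for a strictly increasing $f$. Let $P$ be a cyclic permutation matrix. The matrices $kI+(N-k)P$ for $0\le k\le N$ lie on a line, have equal margins, and have SBA equal to $k/N$. By Lemma~\ref{lem:affine}, $f(k/N)=f(0)+\frac kN(f(1)-f(0))$. This covers all values of SBA.
\end{proof}

\section{Converting measures to distances: proofs}\label{app:distance}

\subsection{Generalized Means}

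\begin{proof}[Proof of Theorem~\ref{thm:gm}]
(a) Let $\bar A\in\mathbb R^n$ be the indicator vector of $A_1$ with its mean subtracted, and put $v_A=\|\bar A\|^2=a_1a_2/n$. Then
\[
\GM_r(A,B)=\langle\bar A,\bar B\rangle\left(\frac{v_A^r+v_B^r}{2}\right)^{-1/r}.
\]
For $r>0$, the Gamma integral turns this into
\[
\GM_r(A,B)=\frac{2^{1/r}}{\Gamma(1/r)}\int_0^\infty\left\langle e^{-tv_A^r}\bar A,\ e^{-tv_B^r}\bar B\right\rangle t^{1/r-1}\,dt.
\]
So $\GM_r(A,B)$ is the inner product of the functions $\Phi_A(t)=e^{-tv_A^r}\bar A$ and $\Phi_B(t)$ in a weighted $L^2$ space. They are unit vectors, as $\GM_r(A,A)=1$. For $r=0$, use $\Phi_A=\bar A/\|\bar A\|$ instead. In both cases, the signs of the coordinates of $\Phi_A$ determine $A$. Thus $\arccos\GM_r$ is the angular metric on a set of distinct unit vectors.

(b) Taking $A=B$ gives $f(1)=0$. Fix rationals $p,q\in(0,1)$ and a positive integer $k$ such that $kp$ and $kq$ are integers. Let $n\to\infty$ along multiples of $k$. Choose $A,B,B'$ with
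\[
|A_1|=k,\qquad|B_1|=|B_1'|=qn,\qquad|A_1\cap B_1|=kp,\qquad|A_1\cap B_1'|=kq,
\]
such that $B$ and $B'$ differ on at most $2k$ elements. Then $\GM_r(A,B')=0$ and $\GM_r(B,B')\to1$. Since $r<0$ and $a_1a_2=o(b_1b_2)$, the denominator of $\GM_r(A,B)$ is asymptotic to $2^{-1/r}kn$. So $\GM_r(A,B)\to2^{1/r}(p-q)$. In the limit, the triangle inequality gives
\[
|f(2^{1/r}(p-q))-f(0)|\le f(1)=0.
\]
The numbers $p-q$ are dense in $[-1,1]$, and the claim follows.

(c) Put $\xi(A,B)=\sum_i|A_i\setminus B_i|/|A_i|$. Then $1-\xi(A,B)=(nc_{11}-a_1b_1)/(a_1a_2)$. Hence $\GM_r(A,B)>0$ if and only if $\xi(A,B)<1$, and in this case
\begin{equation}\label{eq:power}
\GM_r(A,B)=\left(\frac{(1-\xi(A,B))^{|r|}+(1-\xi(B,A))^{|r|}}{2}\right)^{1/|r|}.
\end{equation}
In particular, $d=1-\GM_r$ is symmetric, nonnegative, and zero only for equal labelings. For any labelings $X,Y,Z$, we have $X_i\setminus Z_i\subseteq(X_i\setminus Y_i)\cup(Y_i\setminus Z_i)$ and $|X_i|\ge(1-\xi(Y,X))|Y_i|$. Therefore,
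\begin{equation}\label{eq:xi}
\xi(X,Z)\le\xi(X,Y)+\frac{\xi(Y,Z)}{1-\xi(Y,X)}\quad\text{if }\xi(Y,X)<1.
\end{equation}

Let $x=d(A,B)$, $y=d(B,B')$, and $z=d(A,B')$. By symmetry and truncation, we only need the triangle inequality when $0<y\le x<\varepsilon$. Take $\varepsilon$ small; all constants below depend only on $r$. By~\eqref{eq:power}, both $\xi(A,B)$ and $\xi(B,A)$ are $O(x)$, and both $\xi(B,B')$ and $\xi(B',B)$ are $O(y)$. Applying~\eqref{eq:xi} to $(A,B,B')$ and to $(B',B,A)$ gives
\[
\xi(A,B')\le\xi(A,B)+O(y),\qquad\xi(B',A)\le\xi(B,A)+O(y).
\]
The power mean in~\eqref{eq:power} is increasing and Lipschitz near $(1,1)$, so $z\le x+Ky$ for some constant $K\ge1$. With $\theta=1/K$, Bernoulli's inequality yields $z^\theta\le x^\theta(1+y/x)\le x^\theta+y^\theta$.
\end{proof}

\subsection{The multiclass impossibility theorem}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
Suppose that $d=f(M)$ is a metric, where $f$ is continuous and strictly decreasing. Continuity at agreement gives $M(A,A)=c_{\max}$, so $f(c_{\max})=0$. For a large integer $t$, let $A$ and $B$ have the confusion matrix $c_{ij}=\sigma_i\tau_j$, where
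\[
\sigma=(t^2,t^2,1,\dots,1),\qquad\tau=(1,1,t,\dots,t).
\]
This matrix has rank one and a nonzero diagonal, so $M(A,B)=\cb>c_{\min}$.

Obtain $A'$ from $A$ by swapping the labels $1$ and $2$ on the $2t^2$ elements counted by $c_{11}$ and $c_{22}$. The two affected classes have at least $t^3$ elements each. Obtain $B'$ from $B$ by giving label $1$ to the $(m-2)t$ elements counted by $c_{33},\dots,c_{mm}$. Every class of $B$ has at least $2t^2$ elements. Thus, $A'$ and $B'$ use all classes, and all precisions and recalls of the pairs $(A,A')$ and $(B,B')$ tend to one. Hence $d(A,A')\to0$ and $d(B,B')\to0$.

By construction, $A'$ and $B'$ disagree on every element. So
\[
f(c_{\min})=d(A',B')\le d(A',A)+d(A,B)+d(B,B')\longrightarrow f(\cb)<f(c_{\min}),
\]
a contradiction.
\end{proof}

\end{document}
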